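\documentclass[reqno,12pt,a4paper]{amsart}
\usepackage[T1]{fontenc}
\usepackage{mathtools,amssymb,enumerate}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator{\pr}{pr}
\DeclareMathOperator{\St}{St}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\id}{id}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\sk}{skew}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\LL}{\mathsf{L}}
\newcommand{\pp}{\mathsf{p}}

\title[Locating a Nearly Constant Particle]{On Locating a Nearly Constant Particle from Measurements on a Stiefel Manifold}
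\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A constant particle cannot be located from noisy measurements of its projection onto a Stiefel manifold. In this paper we ask how fast it should diffuse in order to be located best. We first find the exact asymptotic mean square error of the optimal filter after $m$ measurements, with the diffusion $h$ per measurement allowed to depend on $m$. We then deduce that the error tends to zero if and only if $m^{-2}\ll h\ll m^{-3/4}$, and that its least value is asymptotic to an explicit constant times $m^{-1/3}$, attained for $h$ of order $m^{-4/3}$. This holds on every real Stiefel manifold except $O(1)$ and $O(2)$, where the error never tends to zero.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

A system of $n$ antennas and $k$ receivers is described by an $n$ by $k$ matrix, of which sometimes only the orthogonal factor is measured. With this motivation, Figueras, Persson and Viitasaari \cite{FPV1} formulated a filtering problem in which the state solves a linear SDE and the measurements are noisy copies of its projection onto a Stiefel manifold. They proposed an extended Kalman filter for the projection, and in \cite{FPV2} they studied its convergence for a constant particle. The constant particle itself is out of reach of every filter, because matrices with the same orthogonal factor produce the same measurements. For $k=1$ this is the familiar unobservability of range from bearings, see \cite{NA}. This leads to our question: How fast should the particle diffuse if it is to be located as accurately as possible from $m$ measurements?

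Motion can help because the projection diffuses at a speed which depends on the symmetric factor of the state, as is noted in \cite[Section 6]{FPV1}. A rough count suggests the answer. If the state gains variance $h$ between measurements, then about $h^{-1/2}$ measurements are needed to see one increment of the projection through the noise. There are $m\sqrt h$ such increments, so the speed is estimated with variance $1/(m\sqrt h)$. Meanwhile the symmetric factor has wandered off with variance $mh$. The two effects balance at $h=m^{-4/3}$.

The idea of reading hidden coordinates from a quadratic variation is not ours. Picard \cite{Pic} used it to build approximate filters with two time scales for diffusions observed in small white noise. It is also the subject of volatility estimation under microstructure noise. For additive Gaussian noise, Gloter and Jacod \cite{GJ} found the Fisher information about a parameter of the volatility. Rei\ss\ \cite{Rei} and Bibinger, Hautsch, Malec and Rei\ss\ \cite{BHMR} constructed efficient spectral estimators of integrated volatility, which we shall adapt. For the volatility as a function of time, Munk and Schmidt-Hieber \cite{MS} proved minimax lower bounds on the rate. Figueroa-L\'opez and Wu \cite{FW} obtained a central limit theorem at the rate $m^{-1/8}$ and the best kernel within a class of pre-averaging estimators; see \cite{FN} for optimal weights without noise.

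The present article determines the error of the best of all estimators, with its constant, throughout the range from a barely moving particle to a freely diffusing one. For fixed $h$ our exponent is a rescaled form of the known rate $m^{-1/8}$. As far as we know, the sharp formula, the range of convergence and the optimal diffusion are new. Two features set the problem apart from the works above. The noise is manifold-valued and not Gaussian. Also, the projection is singular at matrices of lower rank, and for square matrices it jumps across a hypersurface. When $k\ge n-1$, the probability of coming close to these singularities is too large to be discarded in a mean square error.

Section \ref{sec:filter} contains the setting and the results, and Section \ref{sec:proofs} the proofs. In Section \ref{sec:spheres} the constants are worked out for the spheres.

\section{The optimal filter on Stiefel manifolds}\label{sec:filter}

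\subsection{Background}
Let $1\le k\le n$. We equip the space $\mathrm M_{n,k}$ of real $n$ by $k$ matrices with the Frobenius norm $|\cdot|$, and $x^*$ denotes the transpose. The symmetric $k$ by $k$ matrices form the space $\Sym_k$, and $\sym$ and $\sk$ are the symmetric and anti-symmetric parts. The letter $\Gamma$ always stands for a standard normal element of $\mathrm M_{n,k}$. The Stiefel manifold is $\St_{n,k}=\{y\in \mathrm M_{n,k}:y^*y=I_k\}$.

A matrix $x$ of full rank has the polar decomposition
\[
x=\pr(x)S(x),\qquad \pr(x)\in\St_{n,k},\quad S(x)=(x^*x)^{1/2},
\]
and $s_1\ge\dots\ge s_k$ denote the eigenvalues of $S(x)$. Let $x=yS$ and $x'=y'S'$ be two such decompositions. Araki and Yamagami \cite{AY} proved that $|S'-S|\le\sqrt2\,|x'-x|$. Together with the identity
\begin{equation}\label{eq:identity}
(y'-y)S=(x'-x)-y'(S'-S)
\end{equation}
this gives
\begin{equation}\label{eq:lip}
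|(y'-y)S|\le3|x'-x|,\qquad |y'-y|\le 3|x'-x|/s_k(x).
\end{equation}

The tangent space $\T_y$ at $y$ consists of the matrices $y\Omega+V$ with $\Omega$ anti-symmetric and $y^*V=0$. Let $P_y$ be the orthogonal projection onto it. For $S\in\Sym_k$ define a self-adjoint operator on $\T_y$ by
\[
\Lambda(S)(y\Omega+V)=P_y\big((y\Omega+V)S\big)=\tfrac12y(\Omega S+S\Omega)+VS.
\]
Its eigenvalues are $(s_i+s_j)/2$ for $i<j$, and each $s_i$ repeated $n-k$ times. Differentiating $x=yS$ and applying $P_y$ shows that
\begin{equation}\label{eq:dpr}
D\pr(x)=\Lambda(S)^{-1}P_y.
\end{equation}

Fix $\xi>0$. For $y\in\St_{n,k}$, the projected normal random variable $Z=\pr(y+\xi\Gamma)$ has a density $f(z\mid y)$ with respect to the invariant measure. It is obtained by integrating a normal density over the symmetric factor, so it is positive and smooth in $(z,y)$. The stabiliser of $y$ in $O(n)\times O(k)$ acts irreducibly and inequivalently on the two parts of $\T_y$. Hence the Fisher information operator $\I$ on $\T_y$ and the mean of $Z$ have the form
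\begin{equation}\label{eq:fisher}
\I(y\Omega+V)=\iota_\parallel\,y\Omega+\iota_\perp V,\qquad \E[Z]=\kappa y,
\end{equation}
with constants depending only on $n,k,\xi$. (If one part of $\T_y$ is trivial, its constant plays no role.) Since $\pr(x)$ is the unique maximiser of $\langle z,x\rangle$ over $z\in\St_{n,k}$, we have $\langle x'-x,\pr(x')-\pr(x)\rangle>0$ whenever $\pr(x')\ne\pr(x)$. Thus
\[
2k\kappa=\E\langle y,\pr(\xi\Gamma+y)-\pr(\xi\Gamma-y)\rangle>0,
\]
and $\I$ is positive definite by the Cram\'er--Rao inequality.

\subsection{The filtering problem}
We take the model of \cite{FPV2} with equidistant times $t_j=j\Delta$:
\[
\begin{cases}
dX_t=AX_t\,dt+\nu\,dB_t,& X_0=\mu_0+\sigma_0\Gamma_0,\\
Z_j=\pr\big(\pr(X_{t_j})+\xi\Gamma_j\big).
\end{cases}
\]
Here $A$ is anti-symmetric, and the Brownian motion $B$ and the $\Gamma_j$ are independent. The parameters $\mu_0\in\mathrm M_{n,k}$ and $\sigma_0,\xi>0$ are fixed. The error of the optimal filter is
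\[
\mathcal E_m(h)=\E\big|X_{t_m}-\E[X_{t_m}\mid Z_1,\dots,Z_m]\big|^2,\qquad h=\nu^2\Delta .
\]
Multiplying states and measurements by the orthogonal matrices $e^{-tA}$ reduces the model to $A=0$. So the error depends on $A,\nu,\Delta$ only through $h$. The constant particle is the case $h=0$.

On two Stiefel manifolds no amount of motion makes the error small.

\begin{prop}\label{prop:exception}
If $n=k\le2$, there is $c>0$ such that $\mathcal E_m(h)\ge c(1+mh)$ for all $m$ and all $h\geq 0$.
\end{prop}

On all the others the error is governed by one convex function.

\begin{definition}
For positive definite $S\in\Sym_k$ let
\[
\Psi(S)=\frac{(n-k)\sqrt{\iota_\perp}}{4}\sum_{i}\frac1{s_i}+\frac{\sqrt{\iota_\parallel}}{2}\sum_{i<j}\frac1{s_i+s_j},
\]
and let $J(S)$ be the Hessian of $\Psi$ at $S$, viewed as an operator on $\Sym_k$.
\end{definition}

Note that $\Psi=\frac14\tr\gamma$, where $\gamma(S)=\I^{1/2}\Lambda(S)^{-1}$ is self-adjoint and $\gamma^{-1}$ is linear in $S$. If a dot denotes the derivative in the direction $H$, then $\dot\gamma=-\gamma\,\I^{-1/2}\Lambda(H)\gamma$ and $\ddot\gamma=2\dot\gamma\gamma^{-1}\dot\gamma$. Therefore
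\begin{equation}\label{eq:J}
\langle J(S)H,H\rangle=\tfrac12\tr(\dot\gamma\gamma^{-1}\dot\gamma)\ge c\,s_1^{-3}|\Lambda(H)|^2 .
\end{equation}
By the list of eigenvalues above, $H\mapsto\Lambda(H)$ is injective exactly when $k<n$ or $n\ge3$. In that case $J(S)$ is positive definite and $|J(S)^{-1}|\le Cs_1^3$.

Our main theorem is the following. We write $\sim$ if the ratio tends to one, and $\asymp$ if it stays between positive constants.

\begin{theorem}\label{thm:main}
Suppose that $k<n$ or $n\ge3$, and let $h=h_m\ge0$ be any sequence.
\begin{enumerate}[\upshape(i)]
\item If $m^2h$ is bounded, then $\liminf_{m\to\infty}\mathcal E_m(h)>0$.
\item If $m^2h\to\infty$, then, with $J=J(S(X_{t_m}))$,
\begin{equation}\label{eq:main}
\mathcal E_m(h)\sim h^{1/4}\,\E\tr\Big[J^{-1/2}\coth\big(mh^{3/4}J^{1/2}\big)\Big].
\end{equation}
\end{enumerate}
\end{theorem}

It answers the question of the introduction.

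\begin{theorem}\label{thm:optimal}
Suppose that $k<n$ or $n\ge3$.
\begin{enumerate}[\upshape(i)]
\item $\mathcal E_m(h_m)\to0$ if and only if $m^2h_m\to\infty$ and $m^{3/4}h_m\to0$.
\item With $J_0=J(S(X_0))$, the function
\[
\mathcal C(\theta)=\theta^{1/3}\,\E\tr\Big[J_0^{-1/2}\coth\big(\theta J_0^{1/2}\big)\Big],\qquad\theta>0,
\]
has a unique minimiser $\theta_*$, and
\[
\inf_{h\ge0}\mathcal E_m(h)\sim\mathcal C(\theta_*)\,m^{-1/3}.
\]
A sequence $h_m$ attains this asymptotic value if and only if $h_m\sim(\theta_*/m)^{4/3}$.
\item For fixed $h>0$ it holds that $\mathcal E_m(h)\sim h\,m^{3/4}\,\E\tr J(S(\Gamma))^{-1/2}$.
\end{enumerate}
\end{theorem}

\begin{remark}
The optimal particle is nearly constant: for $A=0$ its mean square displacement $nk\,mh$ is of order $m^{-1/3}$. Hence the initial point $X_0$, which cannot be found when $\nu=0$, is also found at this rate. For a given $\nu\neq0$, part (ii) gives the best spacing $\Delta$ for $m$ measurements.
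\end{remark}

\section{Proofs}\label{sec:proofs}

We assume $A=0$ and normalise the problem as follows. Put
\[
v=\sigma_0^2+mh,\qquad\epsilon=(h/v)^{1/2}\le m^{-1/2},
\]
and let $x_t$, $0\le t\le1$, be a standard Brownian motion in $\mathrm M_{n,k}$ started at $\mu_0/\sqrt v$. The sequence $X_{t_j}/\sqrt v$ has the law of $x_{1-(m-j)\epsilon^2}$, and $\pr$ is invariant under scaling. Thus $\mathcal E_m(h)=v\,e_m$, where $e_m$ is the least mean square error for $x_1$ given measurements of $x$ at the times $1-j\epsilon^2$, $0\le j<m$.

\subsection{Proof of Proposition \ref{prop:exception}}
Let $H=1/4$ if $n=1$ and $H=\frac14\operatorname{diag}(1,-1)$ if $n=2$. The projection of a $2$ by $2$ matrix with positive determinant depends only on $x_{11}+x_{22}$ and $x_{21}-x_{12}$. So in both cases $\pr(x+sH)=\pr(x)$ whenever $|x-I_n|\le1/4$ and $0\le s\le1$.

Let $\mathcal A$ be the event that $|x_t-I_n|\le1/4$ for all $t\in[1/2,1]$. Its probability is bounded below, since $\mu_0/\sqrt v$ is bounded. On $\mathcal A$, the shift of the path by $(2t-1)_+H$ changes no measurement, and its Cameron--Martin factor $\exp(-2\langle H,x_1-x_{1/2}\rangle-|H|^2)$ is bounded below. Hence every estimator $\hat x$ satisfies
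\[
\E|\hat x-x_1|^2\ge c\,\E\big[|\hat x-x_1|^2+|\hat x-x_1-H|^2;\mathcal A\big]\ge\tfrac c2|H|^2\,\PP(\mathcal A).
\]
Multiplying by $v$ gives the claim. \qed

\subsection{Proof of Theorem \ref{thm:main}(i)}
Let $Q$ be the law of $(X_0,Z_1,\dots,Z_m)$ conditioned on $s_k(X_0)\ge1$, and let $Q_0$ be the same law for $h=0$. Projection does not increase relative entropy, so
\begin{equation}\label{eq:KL}
\mathrm{KL}\big(f(\cdot\mid y')\,\|\,f(\cdot\mid y)\big)\le|y'-y|^2/(2\xi^2).
\end{equation}
By convexity and \eqref{eq:lip}, $\mathrm{KL}(Q\|Q_0)\le C\sum_{j\le m}jh\le Cm^2h$, which is bounded. Under $Q_0$, the factor $S(X_0)$ has a uniformly bounded density given $\pr(X_0)$ and all measurements. Thus $Q_0(|\hat X-X_0|\le t)\le Ct$ for every estimator $\hat X$ and $t\le1$. The entropy inequality
\[
Q(\mathcal A)\log\big(1/Q_0(\mathcal A)\big)\le\mathrm{KL}(Q\|Q_0)+\log2
\]
now gives $Q(|\hat X-X_0|\le t)\le1/2$ for some $t>0$ independent of $m$. Since $\E|X_{t_m}-X_0|^2=nk\,mh\to0$, the claim follows. \qed

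\subsection{Proof of Theorem \ref{thm:main}(ii)}
We prove matching lower and upper bounds. Both take place on a short final time interval, which is cut into blocks.

\subsubsection{Scales and local coordinates}
By assumption $m\epsilon\to\infty$. Put
\[
\vartheta=\min(m\epsilon^{3/2},1),\quad T_m=\max(m\epsilon^{3/2},1),\quad\delta=\epsilon^{1/4}\vartheta^{-1/2},\quad\omega=\vartheta\delta.
\]
Then $\omega\le\delta\to0$ and $\epsilon=\omega^2\delta^2$, and the measurements cover a time $m\epsilon^2=T_m\omega^2$. Here $\delta$ will be the size of the error and $\omega^2$ the memory of the filter.

It suffices to argue along subsequences. So assume that $\vartheta\to\vartheta_\infty\in[0,1]$, that $T_m\to T_\infty\in[1,\infty]$, and that $x_1$ converges in law to a normal variable $x_\infty$. Let
\[
V_T(x)=\tr\big[\vartheta_\infty J^{-1/2}\coth(\vartheta_\infty TJ^{1/2})\big],\qquad J=J(S(x)).
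\]
This is read as $\tr J^{-1}/T$ if $\vartheta_\infty=0$, and as $\tr J^{-1/2}$ if $T=T_\infty=\infty$, in which case $\vartheta=1$ eventually. By \eqref{eq:J} and $\coth t\le1+1/t$, such traces are at most $C(1+|x|)^3$ for $T\ge1/2$. Therefore \eqref{eq:main} is equivalent to
\begin{equation}\label{eq:goal}
\delta^{-2}e_m\to\E V_{T_\infty}(x_\infty).
\end{equation}

Let $\K=\{R^{-1}\le s_k\le s_1\le R\}$ for a large $R$. Near a point $a\in\K$ with polar decomposition $a=y_0S_0$ we use the coordinates
\[
u=P_{y_0}\pr(x)\in\T:=\T_{y_0},\qquad\beta=\sym\big(y_0^*(x-a)\big)\in\Sym_k .
\]
By \eqref{eq:dpr} they have a smooth local inverse $x=\Xi(u,\beta)$, and $\Xi(0,\beta)=a+y_0\beta$. Along the path, $w=P_{y_0}x$ and $\beta$ are independent standard Brownian motions. By It\^o's formula and \eqref{eq:dpr},
\begin{equation}\label{eq:sde}
\begin{gathered}
du=F(u,\beta)\,dw+G(u,\beta)\,d\beta+b(u,\beta)\,dt,\\
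F(0,\beta)=\Lambda(S_0+\beta)^{-1},\qquad G(0,\beta)=0 .
\end{gathered}
\end{equation}
Put $\alpha=FF^*+GG^*$. We write $f(z\mid u)$ and $\I(u)$ for the density and the Fisher information of a measurement in the coordinate $u$, so that $\I(0)=\I$.

We shall only use these coordinates for a time $O(\omega^2)$, starting within $O(\delta)$ of $a$. The path then leaves a fixed neighbourhood of $a$ with probability $O(e^{-c/\omega^2})$, which is smaller than every power of $\epsilon$. We may thus modify $F,G,b,f,\Xi$ away from the origin and assume that they are globally defined, that $F^{\pm1},G,b,\log f$ are bounded, and that all derivatives are bounded. For random quantities, $O(\cdot)$ and $o(\cdot)$ are meant in every $L^p$ with $p<\infty$. Estimates in local coordinates are uniform in $a\in\K$.

Fix a finite $T$ and a large integer $L$. A \emph{block} consists of $N=\lfloor L/\epsilon\rfloor$ consecutive measurements and lasts a time $\ell=N\epsilon^2$. We use the last $K=\lfloor T\omega^2/\ell\rfloor$ blocks. Their endpoints are $\tau_i=1-(K-i)\ell$, and an index $i$ denotes the value at $\tau_i$. Note that
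\begin{equation}\label{eq:blocks}
\sqrt{N\ell}=L+O(\epsilon),\quad K\ell\sim T\omega^2,\quad K\sim \frac{T}{L\delta^2},\quad\sqrt\ell=O(\delta^2).
\end{equation}
For $r\ge1$ put
\[
\Sigma_r(u,\beta)=\I(u)+\Big(\frac L{\pi r}\Big)^2\I(u)\alpha(u,\beta)\I(u).
\]
Let $\Sigma_r$ be its value at the origin, and $\dot\Sigma_r[H]$ its $\beta$-derivative there in the direction $H$. Define a self-adjoint operator $J_L$ by
\[
\langle J_LH,H\rangle=\frac1{2L}\sum_{r\le L^2}\tr\big[(\Sigma_r^{-1}\dot\Sigma_r[H])^2\big],
\]
and define $J_L'$ in the same way with the sum over all $r$.

\begin{lemma}\label{lem:riemann}
As $L\to\infty$, both $J_L$ and $J_L'$ converge to $J(S_0)$, uniformly on $\K$.
\end{lemma}

\begin{proof}
By \eqref{eq:sde}, $\Sigma_r(0,\beta)=\I^{1/2}\big(\id+t^{-2}\gamma(S_0+\beta)^2\big)\I^{1/2}$ with $t=\pi r/L$. In an eigenbasis of $\gamma(S_0)$, the $r$th trace is therefore
\[
\sum_{p,q}\frac{(\gamma_p+\gamma_q)^2\,\dot\gamma_{pq}^2}{(t^2+\gamma_p^2)(t^2+\gamma_q^2)} .
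\]
This is decreasing and integrable in $t$. Both sums thus converge to $1/(2\pi)$ times its integral over $(0,\infty)$, that is, to
\[
\sum_{p,q}\frac{\gamma_p+\gamma_q}{4\gamma_p\gamma_q}\,\dot\gamma_{pq}^2=\tfrac12\tr(\dot\gamma\gamma^{-1}\dot\gamma).
\]
Now use \eqref{eq:J}.
\end{proof}

\subsubsection{The lower bound}
We first compute the information in one block whose endpoints are known.

\begin{lemma}\label{lem:block}
Let $W$ be a standard Brownian bridge in $\T$, let $q_1,\dots,q_N\in\T$, and let $c$ be an operator on $\T$ depending smoothly on a real parameter. Given $W$, let $Z_1,\dots,Z_N$ be independent with densities $f(\cdot\mid q_j+N^{-1/2}cW(j/N))$. The Fisher information of $Z=(Z_j)$ about the parameter is at most $C|\dot c|^2$. As $N\to\infty$ and $\max_j|q_j|\to0$, it equals
\[
\frac12\sum_{r\ge1}\tr\big[(\Theta_r^{-1}\dot\Theta_r)^2\big]+o(1),\qquad\Theta_r=\I+(\pi r)^{-2}\I cc^*\I,
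\]
uniformly for bounded $c$ and $\dot c$.
\end{lemma}

\begin{proof}
Let $g_j$ be the gradient of $\log f(Z_j\mid\cdot)$ at the true point. Given $W$, the $g_j$ are independent, centred and bounded. The score of $Z$ is $\E[\mathcal S\mid Z]$, where
\[
\mathcal S=N^{-1/2}\sum_j\langle g_j,\dot c\,W(j/N)\rangle .
\]
This proves the first claim.

Expand $W=\sum_r\eta_r\psi_r/(\pi r)$ with $\psi_r(t)=\sqrt2\sin(\pi rt)$ and independent standard normal $\eta_r\in\T$. The modes $r>r_0$ contribute at most $Cr_0^{-1/2}$ to $\mathcal S$ in $L^2$, uniformly in $N$, so it is enough to treat finitely many. Put $c_r=c/(\pi r)$ and
\[
n_r=N^{-1/2}\sum_j\psi_r(\tfrac jN)g_j,\qquad\zeta_r=N^{-1/2}\sum_j\psi_r(\tfrac jN)\nabla\log f(Z_j\mid q_j).
\]
Mode $r$ contributes $\langle n_r,\dot c_r\eta_r\rangle$ to $\mathcal S$. Taylor's formula and the law of large numbers give $\zeta_r=n_r+\I c_r\eta_r+o(1)$. By the central limit theorem given $W$, the $n_r$ converge with all moments to $N(0,\I)$ variables, independent of each other and of $W$.

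The gradient in $\eta_r$ of the joint log-density of $\eta_r$ and $Z$, given the other modes, is
\[
d_r=c_r^*n_r-\eta_r=c_r^*\zeta_r-(\id+c_r^*\I c_r)\eta_r+o(1).
\]
Integration by parts in $\eta_r$ gives $\E[d_r\mid Z]=0$ and $\E[d_r\eta_r^*\mid Z]=-\id$. Since $\zeta_r$ is a function of $Z$, we obtain, with $\Pi_r=(\id+c_r^*\I c_r)^{-1}$,
\[
\E[\eta_r\mid Z]=\Pi_rc_r^*\zeta_r+o(1),\qquad\operatorname{Cov}(\eta_r\mid Z)=\Pi_r+o(1).
\]
Without the error terms, these are the conditional moments in the normal model $\zeta_r=\I c_r\eta_r+N(0,\I)$. In that model the conditional mean of $\langle\zeta_r-\I c_r\eta_r,\dot c_r\eta_r\rangle$ is the score of $N(0,\Theta_r)$. Hence $\E[\langle n_r,\dot c_r\eta_r\rangle\mid Z]$ is this score evaluated at $\zeta_r$, up to $o(1)$. In the limit the scores are independent, with variances $\frac12\tr[(\Theta_r^{-1}\dot\Theta_r)^2]$.
\end{proof}

Extra information can only decrease $e_m$. We reveal a base point $a=y_0S_0$ as follows.

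If $T_\infty=\infty$, take any $T$ and reveal $a=x_{\tau_0}$. Then $u_0=\beta_0=0$, and by the Markov property the earlier measurements are irrelevant.

If $T_\infty<\infty$, take $T>T_\infty$ and add measurements so as to fill all $K$ blocks. There are then no earlier ones. Reveal $y_0=\pr(x_{\tau_0})$ and $S_0=S(x_{\tau_0})+L\delta U$, where $U\in\Sym_k$ is independent and has a smooth compactly supported density of finite Fisher information. The density of $S(x_{\tau_0})$ given $y_0$ is smooth and positive on the positive definite matrices. So, given $(y_0,S_0)$ with the spectrum of $S_0$ in $[R^{-1},R]$, we have $u_0=0$, while $\beta_0=O(\delta)$ has a smooth compactly supported density of Fisher information at most $C(L\delta)^{-2}$.

In both cases we condition on the revealed values, with $a\in\K$. The map $x\mapsto\beta$ is a contraction, so it suffices to bound the error for $\beta_K$ from below.

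\emph{Step 1: freezing the coefficients.} Let $\tilde u_0=0$, and on $[\tau_i,\tau_{i+1}]$ let
\[
d\tilde u=F(\tilde u_i,\beta_i)\,dw+G(\tilde u_i,\beta_i)\,d\beta .
\]
We compare $\tilde u$ with $u$ by a coupling with a feedback control, as in \cite{KS}. Let $u'$ solve \eqref{eq:sde} with the additional drift $z/\ell$, where $z=\tilde u-u'$ starts at zero. It\^o's formula gives, for small $\ell$,
\[
\frac d{dt}\E|z|^2\le-\frac2\ell\E|z|^2+C\big(\E|z|+\E|z|^2+\ell\big)\le-\frac1\ell\E|z|^2+C\ell,
\]
so $\E|z|^2\le C\ell^2$. Now $u'$ solves \eqref{eq:sde} with $w$ replaced by $w+\ell^{-1}\int F^{-1}z\,dt$. By Girsanov's theorem, the law of $(u',\beta)$ has relative entropy at most $CK\ell$ with respect to that of $(u,\beta)$. By \eqref{eq:KL}, measuring $\tilde u$ instead of $u'$ costs a relative entropy of at most $CKN\ell^2\le CL^2K\ell$.

Both bounds tend to zero. By Pinsker's inequality, replacing $u$ by $\tilde u$ changes the joint law of $\beta_K$ and the measurements by $o(1)$ in total variation. Since $\beta_K/\delta$ is bounded in $L^4$, truncating it and its estimator shows that the least mean square error changes by $o(\delta^2)$. We therefore measure $\tilde u$ from now on, and we also reveal $\tilde u_1,\dots,\tilde u_K$.

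\emph{Step 2: the van Trees inequality} (see \cite{BZ,GL}). Let $H$ be a unit eigenvector of $J(S_0)$ with eigenvalue $\lambda^2$, $\lambda>0$. Put
\[
\phi(t)=\frac{\sinh\lambda t}{\sinh\lambda T}\ \text{ if }T_\infty=\infty,\qquad\phi(t)=\frac{\cosh\vartheta\lambda t}{\cosh\vartheta\lambda T}\ \text{ if }T_\infty<\infty,
\]
and $\phi_i=\phi(iT/K)$. Let $\mathcal D$ be the derivative of the joint log-density of $(\beta_i)$, $(\tilde u_i)$ and the measurements when each $\beta_i$ moves in the direction $\delta\phi_iH$. Integration by parts gives $\E[\langle\hat\beta-\beta_K,H\rangle\mathcal D]=\delta$ for every square integrable estimator $\hat\beta$. Hence
\begin{equation}\label{eq:vantrees}
\delta^{-2}\,\E\langle\hat\beta-\beta_K,H\rangle^2\ge1/\E\mathcal D^2 .
\end{equation}

Factor the density by generating first $\beta_0$, then the increments of $(\beta_i)$, then the $\tilde u_i$, and then the blocks of measurements. The corresponding terms of $\mathcal D$ are martingale differences, so their second moments add up. They are as follows, with $C$ independent of $L$.
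\begin{enumerate}[(a)]
\item The term of $\beta_0$ is absent if $T_\infty=\infty$, and contributes at most $CL^{-2}$ otherwise.
\item The increments contribute
\[
\sum_i\delta^2(\phi_{i+1}-\phi_i)^2/\ell=\vartheta^{-2}\int_0^T\phi'^2\,dt+o(1),
\]
which is bounded.
\item The variable $\tilde u_{i+1}$ is conditionally normal with mean $\tilde u_i+G_i(\beta_{i+1}-\beta_i)$ and covariance $\ell F_iF_i^*$. It contributes at most
\[
C\delta^2\phi_i^2+C\,\E|G_i|^2\,\delta^2(\phi_{i+1}-\phi_i)^2/\ell.
\]
As $G(0,\beta)=0$, we have $\max_i\E|G_i|^2\to0$, and the sum is at most $CT/L+o(1)$.
\item Within block $i$, the path $\tilde u$ is the linear interpolation of its endpoints plus $\sqrt\ell\,\alpha(\tilde u_i,\beta_i)^{1/2}W$, with an independent bridge $W$. Apply Lemma \ref{lem:block} with $c=\sqrt{N\ell}\,\alpha(\tilde u_i,\beta_i)^{1/2}$. Since $\tilde u_i,\beta_i=O(\delta)$, the block contributes $\delta^2\phi_i^2\big(L\langle J_L'H,H\rangle+o(1)\big)$. The sum over $i$ is $\langle J_L'H,H\rangle\int_0^T\phi^2\,dt+o(1)$.
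\end{enumerate}
By Lemma \ref{lem:riemann}, up to an error which vanishes as $m\to\infty$ and then $L\to\infty$, the moment $\E\mathcal D^2$ is at most
\[
\int_0^T(\vartheta^{-2}\phi'^2+\lambda^2\phi^2)\,dt=
\begin{cases}\lambda\coth\lambda T,&T_\infty=\infty,\\ \vartheta^{-1}\lambda\tanh\vartheta\lambda T,&T_\infty<\infty.\end{cases}
\]
Sum \eqref{eq:vantrees} over an eigenbasis and integrate over $a\in\K$, noting that $a$ converges in law to $x_\infty$. Letting $T\to T_\infty$ and $R\to\infty$ gives
\begin{equation}\label{eq:lower}
\liminf_{m\to\infty}\delta^{-2}e_m\ge\E V_{T_\infty}(x_\infty).
\end{equation}

\subsubsection{A preliminary estimator}
For the upper bound the base point has to be found from the data. This is where the singularities of $\pr$ must be dealt with.

\begin{lemma}\label{lem:pilot}
Fix $c_0>0$. Let $t\ge1/2$ be a measurement time with $t+c_0\omega^2\le1$. There is an estimator $\bar x$, based on the measurements in $(t,t+c_0\omega^2]$, such that the variables $\delta^{-2}|\bar x-x_t|^2$ are uniformly integrable as $m\to\infty$.
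\end{lemma}

\begin{proof}
We use blocks with $L=1$ and the pre-averaging idea of \cite{JLMPV}. If $k<n$, put
\[
\pp_yV=(I_n-yy^*)V,\qquad Q(D)=\frac{D^*D}{n-k},\qquad\LL(S)=S,
\]
where $\LL(S)$ acts on $n$ by $k$ matrices by $D\mapsto DS$. If $k=n$, put
\[
\pp_yV=\sk(y^*V),\qquad Q(D)=D\otimes D,\qquad\LL(S)D=\sk(DS),
\]
where $Q(D)$ and $\LL(S)$ are operators on anti-symmetric matrices. In both cases $Q(\LL D)=\LL Q(D)\LL$, and $\E Q(\pp_y\Gamma)=\id$ for $y\in\St_{n,k}$. The linear map $S\mapsto\LL(S)$ is injective by our assumption on $n,k$. Let $\rho(x)\ge s_k(x)$ be the least eigenvalue of $\LL(S(x))$.

\emph{Step 1: away from the singularities.} Consider $M$ consecutive pairs of blocks, where $\delta^{-1}\le M\le C\delta^{-2}$, and condition on the state $a$ at their start. Call $a$ \emph{admissible} if
\[
|a|\le\log(1/\delta),\qquad s:=s_k(a)\ge\delta^{-1/20}\sqrt{M\ell}.
\]
We construct an estimator $\check x$ with $|\check x|\le\log(1/\delta)$ such that, for admissible $a$,
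\begin{equation}\label{eq:crude}
\check x-a=O\big(M^{-1/2}+M\ell/\rho(a)^2\big).
\end{equation}
In this step the constants in $O(\cdot)$ may grow polynomially in $|a|$. Events of probability smaller than every power of $\delta$ can be ignored. In particular, we may restrict the $i$th pair to the event that its initial state $y_iS_i$ is within $s/10$ of $a$, which is decided at the start of that pair.

Let $Y_i$ and $Y_i'$ be the averages of $Z_j/\kappa$ over the two blocks of the $i$th pair, and put
\[
D_i=\ell^{-1/2}\pp_{Y_i}(Y_i'-Y_i),\qquad\LL_i=\LL(S_i).
\]
From \eqref{eq:identity}, \eqref{eq:lip} and $2\sym(y^*(y'-y))=-(y'-y)^*(y'-y)$ we get, in both cases,
\[
\big|\LL(S)\pp_y(y'-y)-\pp_y(x'-x)\big|\le C|x'-x|^2/s_k(x).
\]
By \eqref{eq:lip} and \eqref{eq:fisher}, $Y_i-y_i=O(\sqrt\ell/s)$ and $(Y_i-y_i)S_i=O(\sqrt\ell)$, and likewise for $Y_i'$. Hence $\LL_i(\pp_{Y_i}-\pp_{y_i})(Y_i'-Y_i)=O(\ell/s)$. As $\sqrt\ell/s\le M^{-1/2}$, it follows that
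\[
\LL_iD_i=\pp_{y_i}g_i+\LL_i\pp_{y_i}n_i+O(M^{-1/2}).
\]
Here $g_i$ and $n_i$ are $\ell^{-1/2}$ times the differences between the two block averages of the states and of the errors $Z_j/\kappa-\pr(x)$, respectively.

The variable $g_i$ is independent of the past and has the law of $c_N\Gamma$, with a known constant $c_N^2\to2/3$. Given the path and the earlier measurements, $n_i$ is centred and $Q(\pp_{y_i}n_i)$ has mean $2Q_0/(N\ell)+O(M^{-1/2})$. Here $Q_0=\E Q(\pp_yZ/\kappa)$ for a measurement $Z$ of $y$, and by invariance it does not depend on $y$. Put
\[
\hat Q=c_N^{-2}\Big(\frac1M\sum_iQ(D_i)-\frac{2Q_0}{N\ell}\Big).
\]
The operators $\LL_1\LL_i^{-1}$ are bounded, so Burkholder's inequality gives
\[
\LL_1\Big(\hat Q-\frac1M\sum_i\LL_i^{-2}\Big)\LL_1=O(M^{-1/2}).
\]
The same holds with $\LL_1$ replaced by the average $\bar\LL$ of the $\LL_i$, since $\bar\LL\LL_1^{-1}$ is bounded.

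Next, $\bar\LL\LL_i^{-2}\bar\LL=(E_i^*E_i)^{-1}$ with $E_i=\LL_i\bar\LL^{-1}$. The differences $E_i-\id$ have operator norm at most $1/2$, are $O(\sqrt{M\ell}/\rho(a))$, and have average zero. The linear terms therefore cancel, and
\[
\chi:=\|\bar\LL\hat Q\bar\LL-\id\|=O\big(M^{-1/2}+M\ell/\rho(a)^2\big).
\]
Since $M\ell/\rho(a)^2\le\delta^{1/10}$, the event $\chi>1/2$ can be ignored. Otherwise $(1+\chi)^{-1}\bar\LL^2\le\hat Q^{-1}\le(1-\chi)^{-1}\bar\LL^2$, and operator monotonicity of the square root gives $\|\hat Q^{-1/2}-\bar\LL\|\le\chi\|\bar\LL\|$. Also $\bar\LL-\LL_1=O(\sqrt{M\ell})=O(M^{-1/2})$.

Let $\check S$ be the image of $\hat Q^{-1/2}$ under a fixed linear left inverse of $S\mapsto\LL(S)$, with $\check S=0$ if $\hat Q$ is not positive definite. The projection $\check x$ of $Y_1\check S$ onto the ball of radius $\log(1/\delta)$ satisfies \eqref{eq:crude}.

\emph{Step 2: the probability of the singularities.} If $s_{k+1-j}(x)\le q$, then some $j$ columns of $x$ lie within $Cq$ of the span of the others. To see this, take an orthonormal basis of a $j$-dimensional space on which $x$ has norm at most $q$, and select its largest $j$ by $j$ minor. Conditioning on the other columns gives, for every deterministic $x$,
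\begin{equation}\label{eq:smallball}
\PP\big(s_{k+1-j}(x+\sigma\Gamma)\le q\big)\le C(q/\sigma)^{j(n-k+j)}.
\end{equation}

Now let $a=x_t$, and apply Step 1 to the whole interval, so that $M\asymp\delta^{-2}$ and $M\ell\asymp\omega^2$. By \eqref{eq:smallball}, $\PP(\rho(a)\le q)$ is $O(q^2)$ if $k<n$ and $O(q^4)$ if $k=n$. Hence $\Upsilon=\omega^2/(\delta\rho(a)^2)$ satisfies
\[
\E[\Upsilon^2;\ a\text{ admissible}]=O(\delta^{1/10}).
\]
Restricted to admissible $a$, the variable $\delta^{-1}|\check x-a|$ is thus bounded in $L^4$ on $\{\Upsilon\le1\}$ and tends to zero in $L^2$ on $\{\Upsilon>1\}$, by \eqref{eq:crude}. So its square is uniformly integrable there. The probability that $a$ is not admissible is $O(\delta^{1.9})$ if $k<n$ and $O(\delta^{0.95})$ if $k=n$. These bounds are not $o(\delta^2)$, so we need a safeguard.

\emph{Step 3: the safeguard.} Apply Step 1 also to $121$ evenly spaced subintervals, each of $M'=\lfloor\delta^{1/5}M\rfloor$ pairs of blocks. Their starting times are at distances of order $\omega^2$, while their threshold for $s_k$ is of order $\delta^{1/20}\omega$. By \eqref{eq:smallball}, each starting state falls below this threshold with probability $O(\delta^{1/20})$ given the previous ones. Hence a majority of them are admissible outside an event of probability $O(\delta^3)$.

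For an admissible subinterval, the bound in \eqref{eq:crude} is of order at most $\delta^{0.1}$. If $k=n$, all starting states have $\rho\ge\delta^{0.6}$ outside an event of probability $O(\delta^{2.4})$, and the bound improves to $\delta^{0.9}$. Put $d=\delta^{0.09}$ if $k<n$ and $d=\delta^{0.8}$ if $k=n$. All starting states are within $O(\delta)$ of $a$. By Markov's inequality, the entrywise median of the $121$ estimators is within $d$ of $a$ outside an event of probability $O(\delta^{2.4})$.

Let $\bar x$ be the projection of $\check x$ onto the ball of radius $d$ around this median. Since $|\bar x|\le C\log(1/\delta)$, the exceptional event contributes $o(\delta^2)$ to $\E|\bar x-a|^2$. Outside it, $|\bar x-a|\le\min(|\check x-a|,2d)$. Finally, $d^2\,\PP(a\text{ is not admissible})=o(\delta^2)$ in both cases. Together with Step 2 this proves the lemma.
\end{proof}

\subsubsection{The upper bound}
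Fix $1/2\le T<T_\infty$ and $c_0>0$ with $T+c_0<T_\infty$. Let the base point $a$ be the estimator of Lemma \ref{lem:pilot} for an interval just before the time $1-T\omega^2$. It does not depend on $L$. Let $\mathcal F_i$ be generated by the path and the measurements up to $\tau_i$. We first work given $\mathcal F_0$, on the event
\[
\mathcal G=\{a\in\K,\ |x_{\tau_0}-a|\le R\delta\}.
\]
There $u_i,\beta_i=O(\delta)$ for all $i$.

Let $Z_{ij}$, $1\le j\le N$, be the measurements in $(\tau_i,\tau_{i+1}]$, and $u_{ij}$ the corresponding values of $u$. By \eqref{eq:fisher},
\[
\hat u_i:=\frac1{\kappa N}\sum_jP_{y_0}Z_{i-1,j}=u_i+O(\sqrt\ell),\qquad 1\le i\le K.
\]
We use the spectral statistics of \cite{Rei,BHMR}, applied to scores instead of raw measurements. For $1\le i<K$ and $r\le L^2$ put
\[
\zeta_{ir}=N^{-1/2}\sum_j\varphi_{rj}\nabla\log f(Z_{ij}\mid\hat u_i),\qquad\varphi_{rj}=\sqrt2\cos\frac{\pi r(j-1/2)}N .
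\]
Given the path and $\mathcal F_i$, the gradients are independent and bounded, with means $\I(u_i)(u_{ij}-\hat u_i)+O(\ell)$ and covariances $\I(u_i)+O(\sqrt\ell)$. The vectors $N^{-1/2}(\varphi_{rj})_j$ are orthonormal and orthogonal to constants, so $\hat u_i$ drops out of the leading term. Up to $O(\ell)$, the differences $u_{ij}-u_i$ are values of a Brownian motion with covariance $\alpha(u_i,\beta_i)$. For a standard real Brownian motion $B$, summation by parts shows that the sums $N^{-1/2}\sum_j\varphi_{rj}B_{j\epsilon^2}$ are independent with variances
\[
\frac{\epsilon^2}{4\sin^2(\pi r/2N)}=\Big(\frac L{\pi r}\Big)^2+O(\epsilon).
\]
Both $\sqrt\ell$ and $\sqrt N\ell$ are $O(\delta^2)$ by \eqref{eq:blocks}. We conclude that
\begin{equation}\label{eq:second}
\begin{aligned}
\E[\zeta_{ir}\zeta_{ir}^*\mid\mathcal F_i]&=\Sigma_r(u_i,\beta_i)+O(\delta^2)\\
&=\Sigma_r(\hat u_i,0)+\dot\Sigma_r[\beta_i]+O(\delta^2).
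\end{aligned}
\end{equation}
Moreover, by the central limit theorem and $G(0,0)=0$, the variables $\zeta_{ir}$, $r\le L^2$, and $\ell^{-1/2}(\beta_{i+1}-\beta_i)$ converge to independent centred normal variables with covariances $\Sigma_r$ and $\id$. This holds with all moments and uniformly in $i$.

For large $L$ we may define $\hat\beta_i\in\Sym_k$ by requiring, for all $H$,
\[
\langle J_L\hat\beta_i,H\rangle=\frac1{2L}\sum_{r\le L^2}\tr\Big[\Sigma_r^{-1}\dot\Sigma_r[H]\Sigma_r^{-1}\big(\zeta_{ir}\zeta_{ir}^*-\Sigma_r(\hat u_i,0)\big)\Big].
\]
By \eqref{eq:second}, $\hat\beta_i=\beta_i+\eta_i+O(\delta^2)$ with martingale differences $\eta_i=O(1)$. By the normal limit, the covariance of $\eta_i$ tends to $(LJ_L)^{-1}$, and its covariance with $\beta_{i+1}-\beta_i$ is $o(\sqrt\ell)$.

With $J=J(S_0)$, put
\[
\Phi(t)=\frac{\sinh(\vartheta tJ^{1/2})}{\sinh(\vartheta TJ^{1/2})},\quad\Phi_i=\Phi\Big(\frac{iT}{K-1}\Big),\quad\hat\beta=\sum_{i=1}^{K-1}(\Phi_i-\Phi_{i-1})\hat\beta_i .
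\]
Summation by parts gives
\[
\hat\beta-\beta_K=\sum_{i=1}^{K-1}\big[(\Phi_i-\Phi_{i-1})\eta_i-\Phi_i(\beta_{i+1}-\beta_i)\big]+O(\delta^2).
\]
The summands are martingale differences. Using \eqref{eq:blocks}, we find that $\hat\beta=O(\delta)$ and
\[
\delta^{-2}\,\E\big[|\hat\beta-\beta_K|^2\mid\mathcal F_0\big]=\int_0^T\tr\big(\Phi'J_L^{-1}\Phi'+\vartheta^2\Phi^2\big)\,dt+o(1).
\]
With $J$ in place of $J_L$, the integral equals $\tr[\vartheta J^{-1/2}\coth(\vartheta TJ^{1/2})]$. By Lemma \ref{lem:riemann}, the right-hand side thus tends to $V_T(a)$ as $m\to\infty$ and then $L\to\infty$, uniformly on $\mathcal G$. The estimator $\hat x=\Xi(\hat u_K,\hat\beta)$ has the same limiting error, because
\[
\hat x-x_1=y_0(\hat\beta-\beta_K)+O(\delta^2).
\]

The final estimator is $a$ if $a\notin\K$, and otherwise the projection of $\hat x$ onto the ball of radius $2R\delta$ around $a$. On $\mathcal G$ its error is at most
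\[
|\hat x-x_1|+\big(|x_1-x_{\tau_0}|-R\delta\big)_+ .
\]
Off $\mathcal G$ its error is at most $3\sup|x_t-a|$, with the supremum over $1-T\omega^2\le t\le1$. By Lemma \ref{lem:pilot}, the square of this supremum divided by $\delta^2$ is uniformly integrable. Also $\limsup_m\PP(\mathcal G^c)\to0$ as $R\to\infty$, uniformly in $L$. Letting $m\to\infty$, $L\to\infty$, $R\to\infty$ and $T\to T_\infty$, in this order, we obtain
\[
\limsup_{m\to\infty}\delta^{-2}e_m\le\E V_{T_\infty}(x_\infty).
\]
Together with \eqref{eq:lower} this proves \eqref{eq:goal}. \qed

\subsection{Proof of Theorem \ref{thm:optimal}}
The function $J$ is homogeneous of degree $-3$, the factor $S(X_{t_m})$ has the law of $\sqrt v\,S(x_1)$, and $\coth t\asymp1+1/t$. So if $m^2h\to\infty$, then \eqref{eq:main} gives
\begin{equation}\label{eq:order}
\mathcal E_m(h)\asymp h^{1/4}v^{3/4}+\frac{v^{3/2}}{m\sqrt h}\asymp\frac1{m\sqrt h}+h^{1/4}+hm^{3/4}.
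\end{equation}
Along with Theorem \ref{thm:main}(i), applied to subsequences, this proves (i).

For (ii), note that
\[
\frac{d\log\coth(\theta\lambda)}{d\log\theta}=-\frac{2\theta\lambda}{\sinh2\theta\lambda}
\]
is strictly increasing in $\theta$. Thus $\theta^{1/3}\coth(\theta\lambda)$ is strictly convex in $\log\theta$ for each $\lambda>0$, and so is $\mathcal C$. Since $\mathcal C(\theta)\asymp\theta^{1/3}+\theta^{-2/3}$, it has a unique minimiser.

Now take any sequence $h_m$, and a subsequence along which $\theta_m=mh_m^{3/4}$ converges in $[0,\infty]$. If the limit is $0$ or $\infty$, then $m^{1/3}\mathcal E_m(h_m)\to\infty$ by \eqref{eq:order} and Theorem \ref{thm:main}(i). If the limit $\theta$ is positive and finite, then $m^2h_m\to\infty$ and $v\to\sigma_0^2$, and \eqref{eq:main} gives $m^{1/3}\mathcal E_m(h_m)\to\mathcal C(\theta)$. This proves (ii).

Finally, for fixed $h>0$ we have $v\sim mh$, $\delta^2\sim m^{-1/4}$ and $T_\infty=\infty$, and $x_\infty$ has the law of $\Gamma$. So (iii) follows from \eqref{eq:goal}. \qed

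\section{The spheres}\label{sec:spheres}

For $k=1$ and $n\ge2$ the measurements are noisy bearings on $\mathbb S^{n-1}$, and the symmetric factor is the range $s=|x|$. Here
\[
J(s)=\frac{(n-1)\sqrt{\iota_\perp}}{2s^3}.
\]
For fixed $h>0$, Theorem \ref{thm:optimal}(iii) becomes
\[
\mathcal E_m(h)\sim\sqrt{\frac2{n-1}}\;\iota_\perp^{-1/4}\;\E\big[|\Gamma|^{3/2}\big]\;h\,m^{3/4},
\]
whereas the error without any measurements is asymptotic to $nhm$.

For the optimal diffusion, suppose that $|\mu_0|=1$ and put $\lambda^2=J(1)$. As $\sigma_0\to0$, the function $\mathcal C(\theta)$ tends to $\theta^{1/3}\lambda^{-1}\coth(\theta\lambda)$. This is minimal when $\theta\lambda$ is the positive root $t\approx1.42$ of $\sinh2t=6t$. For a concentrated prior, the constants in Theorem \ref{thm:optimal}(ii) are therefore
\[
\theta_*\approx1.42\Big(\frac2{(n-1)\sqrt{\iota_\perp}}\Big)^{1/2},\qquad\mathcal C(\theta_*)\approx1.26\Big(\frac2{(n-1)\sqrt{\iota_\perp}}\Big)^{2/3}.
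\]

\end{document}
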